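# A uniform reaching phase in time and space: what adaptive sliding mode control must know about a minimum-phase plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predefined reaching time does not make adaptive sliding mode control global, because the internal state may escape first. This paper determines what must be known when only the ideal sliding dynamics is stable. The plants are multivariable and of any uniform relative degree. Their internal dynamics is driven by the output, their control matrix has a positive definite symmetric part, and their state is measured exactly. A reaching phase is constructed whose duration and internal displacement are both predefined. Restarted at each loss of sliding, it gives bounded state and input, and ideal sliding after finitely many restarts. This requires bounded sliding motions and a growth bound, up to an unknown constant, on either the gain demanded by the perturbation or the *contraction* rate of the sliding dynamics. For Borel families of such bounds, this alternative is also necessary, unless the internal state is scalar. In particular, no causal controller with locally finite gain regulates all smooth minimum-phase plants with two internal states. As a case of study, one continuous barrier controller achieves global practical regulation for all polynomial minimum-phase internal dynamics.

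**Key words:** Reaching phase; sliding mode control; adaptive control; barrier functions; zero dynamics; limits of feedback.

## 1 Introduction

Sliding mode design splits a control problem into two tasks [20]:

- **(i)** Choose an output $\sigma$ such that the motion constrained to $\sigma\equiv0$, the *sliding dynamics*, is stable.
- **(ii)** Bring $\sigma$ to zero in a reaching phase (RP) and keep it there.

Adaptive sliding mode control (ASMC) addresses (ii) without a bound on the perturbation [15]. Barrier functions (BFs) keep $\sigma$ in a predefined neighborhood of zero [14, 5]. The strategy of Cruz-Ancona, Fridman, Obeid and Laghrouche [6] reaches that neighborhood before a predefined time $T_c$.

Solving the two tasks separately need not solve the original problem, since the internal state evolves while $\sigma\ne0$. With a known model this can be repaired [4]. For linear plants of relative degree one no model is needed [21]. For unknown nonlinear plants, the usual remedy is to strengthen (i). Funnel control assumes bounded-input bounded-output internal dynamics [8, 2, 3]. Other adaptive designs use input-to-state stability or related dissipation inequalities [9], although the strength of the interconnection may be unknown [10].

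The question studied here is whether stability of the sliding dynamics is enough by itself and, if it is not, what else must be known.

### 1.1 Motivating example

Consider a cascade of the kind studied in [19],

$$\dot z=-z+\theta\sigma z^2,\qquad \dot\sigma=u,\qquad z(0)=\sigma(0)=1,\tag{1}$$

with $\theta>0$ unknown. The sliding dynamics is $\dot z=-z$. As long as the solution exists,

$$\frac1{z(t)}=e^{t}\Big(1-\theta\int_0^te^{-s}\sigma(s)\,ds\Big).$$

A controller that uses only $t$ and $\sigma$ produces the same $\sigma(\cdot)$ for every $\theta$. Take $t'\in(0,T_c)$ with $\sigma\ge1/2$ on $[0,t']$. If $\theta>2/(1-e^{-t'})$, then $z$ escapes before $t'$.

Thus no choice of $T_c$ is safe, and $z$ has to be measured. A fixed neighborhood of zero is not safe either, since any constant $\sigma>0$ causes escape from $z>1/(\theta\sigma)$.

### 1.2 Contribution of the paper

The results concern the plants (2) below, with exact state measurement.

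First, the clock in the gain $1/(T_c-t)$ of [17, 6] is replaced by a variable that also counts the displacement of $z$. The resulting RP reaches the sliding set exactly, with bounded input, within a predefined time and a predefined distance (Lemma 1). It needs no growth condition.

Second, restarting this RP gives a global controller for plants with bounded sliding motions. It suffices to know, up to a constant, the growth of either the required gain or the contraction rate of the sliding dynamics (Theorem 1). No bound is needed on how strongly $\sigma$ acts on $z$.

Third, this alternative is exact for Borel families of growth bounds (Theorem 2). With no growth information, a single causal controller with locally finite gain for all minimum-phase plants exists if and only if $z$ is scalar.

Finally, a growth bound on the whole Jacobian of the internal dynamics allows a continuous BF controller with one bounded adaptive state. It achieves global practical regulation of minimum-phase plants (Theorem 3).

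Several tools come from earlier work. The barrier recursion (5) is that of Berger, Ilchmann and Ryan [2], with a time scaling. Barriers that close at a fixed time were used by Lanza [12]. Lemma 3 is a noncompact variant of the shadowing argument of Benaïm and Hirsch [1]. Sufficient information for nonlinear adaptive regulation was discussed by Pomet [16], and exact limits of feedback are known for other uncertainty classes in discrete time [22, 13]. Theorems 1–3 appear to be new.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $[a]_+=\max\{a,0\}$, and $\operatorname{sym}A=(A+A^T)/2$. The relation $g=O(\varphi)$ means $g\le\theta\varphi$ for some constant $\theta$, which the controller does not know. At $e=0$, the symbol $e/\|e\|$ stands for any vector in the closed unit ball, so solutions are Filippov solutions [7].

## 2 Problem statement and main result

Consider the plant

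$$\dot z=q(z,\sigma),\qquad \sigma^{(r)}=H(t,x)u+f(t,x),\tag{2}$$

where $z\in\mathbb R^n$, $\sigma,u\in\mathbb R^m$, $\xi=(\sigma,\dot\sigma,\dots,\sigma^{(r-1)})$ and $x=(z,\xi)$. The integers $n,m,r\ge1$ are known and $x$ is measured. The functions $q,H,f$ are unknown.

**Assumption 1.** The function $q$ is $C^1$. The functions $H,f$ are measurable in $t$ and continuous in $x$. For every compact set $X$ there is an unknown $M>0$ such that, for $t\ge0$ and $x\in X$,

$$\|f\|\le M,\qquad \|H\|\le M,\qquad \lambda(t,x):=\lambda_{\min}(\operatorname{sym}H)\ge 1/M .$$

**Assumption 2.** Every solution of the sliding dynamics $\dot z=q_0(z):=q(z,0)$ is bounded for $t\ge0$.

The plant is *minimum phase* if the origin is globally asymptotically stable for $\dot z=q_0(z)$. This implies Assumption 2.

**Remark 1.** The setting of [6] has $r=1$, no internal state and a globally bounded $f$. For $r>1$, the derivatives of $\sigma$ are excluded from $q$ because peaking can otherwise prevent global stabilization even of a known plant [19].

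Two finite nondecreasing functions are attached to each plant:

$$\begin{aligned}
d(R)&=\sup\big\{\|f(t,x)\|/\lambda(t,x):\ t\ge0,\ \|z\|\le R,\ \|\xi\|\le1\big\},\\
c(R)&=\max_{\|z\|\le R}\big[-\lambda_{\min}(\operatorname{sym}Dq_0(z))\big]_+ .
\end{aligned}\tag{3}$$

The *gain demand* $d$ bounds the relay amplitude needed to keep sliding. The *contraction rate* $c$ limits how fast two sliding motions can approach each other:

$$(y-v)^T\big(q_0(y)-q_0(v)\big)\ge-c(R)\|y-v\|^2\qquad\text{for }\|y\|,\|v\|\le R.\tag{4}$$

The necessity result needs a wide notion of controller. A *record* is a pair $(x,u)$ on an interval $[0,T]$, with $x$ absolutely continuous and $u$ integrable.

**Definition 1.** A *causal controller with locally finite gain*, or simply a *controller*, is a set $\mathcal K$ of records with the following properties.

- **(K1)** It contains all records with $T=0$ and is closed under restriction to shorter intervals $[0,T']$.
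- **(K2)** For each record in $\mathcal K$ on $[0,T]$ there are $h,K>0$ such that every extension in $\mathcal K$ to $[0,T']$ with $\int_T^{T'}(1+\|\dot x\|)\,dt\le h$ satisfies $\|u\|\le K$ a.e. on $[T,T']$.

A *solution* is a pair $(x,u)$ that satisfies (2) and whose restrictions to compact intervals $[0,T]$ lie in $\mathcal K$. It is *complete* if it is defined on $[0,\infty)$.

Every solution extends to a maximal one, by Zorn's lemma. Property (K2) excludes the infinite gain that would impose $\sigma\equiv0$ against every $f$. It allows feedback laws that are locally bounded on an open domain, such as relays, BFs and prescribed-time gains. It also allows unlimited memory, including memory of the equivalent control. Internal variables of a controller may be included in the record without changing the proofs.

### 2.1 Main result

Fix $T_c,\Delta_c,\varepsilon>0$ and a continuous nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$. Let $B(e)=e/(1-\|e\|^2)$ for $\|e\|<1$. Given signals $\rho,\kappa>0$ and $\beta\ge0$, put $\rho_i=\rho\kappa^{i-1}$, $e_0=0$, and

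$$e_i=\frac{\sigma^{(i-1)}}{\rho_i}+B(e_{i-1})\quad(1\le i\le r),\qquad u=-\Lambda\frac{e_r}{\|e_r\|},\qquad \Lambda=\beta+\|B(e_r)\|.\tag{5}$$

This law is defined while all $\|e_i\|<1$.

An RP with starting time $s$, time budget $T>0$, distance budget $\Delta>0$ and index $k\ge0$ is the law (5) with

$$\begin{gathered}
\ell=\frac{t-s}{T}+\frac{\|z(t)-z(s)\|}{\Delta},\qquad \kappa=\frac1{1-\ell},\qquad \rho=\bar\rho\,(1-\ell)^r,\\
\bar\rho=\varepsilon+2^{r+1}\|\xi(s)\|,\qquad \beta=k\,\varphi(\|z\|+1).
\end{gathered}\tag{6}$$

It runs while $\ell<1$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold. The system (2), (5), (6) has a solution from every $x(s)$. Every maximal solution is defined on an interval $[s,\bar t)$ with $\bar t\le s+T$. On this interval $x$ and $\Lambda$ are bounded, $\|\sigma\|<\bar\rho$ and $\|z-z(s)\|\le\Delta$. As $t\uparrow\bar t$, the state converges, $\ell\to1$ and $\xi\to0$.*

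Sliding may be lost later, when $z$ enters a region where the gain is too small. The RP is then restarted. Put $s_0=0$ and $\tau(t)=\int_0^t\varphi(\|z(s)\|+1)\,ds$. For $k=0,1,\dots$, the strategy alternates two phases.

- **Reaching phase $k$.** From $s_k$, run (5), (6) with index $k$ and budgets
$$T_k=2^{-k-1}T_c,\qquad \Delta_k=2^{-k-1}\Delta_c\,e^{-\tau(s_k)^2}.\tag{7}$$
It ends at a time $t_k$ with $\xi(t_k)=0$.
- **Sliding phase $k$.** From $t_k$, run (5) with $\rho=\varepsilon$, $\kappa=1$ and $\beta=(k+1)\varphi(\|z\|+1)$, until
$$s_{k+1}=\sup\{t\ge t_k:\ \xi\equiv0\text{ on }[t_k,t]\}\le\infty.\tag{8}$$

The proof of the following theorem is in Appendix B.

**Theorem 1.** *The strategy (5)–(8) is a controller in the sense of Definition 1. Let Assumptions 1 and 2 hold, together with at least one of these conditions:*

- *(a) $d=O(\varphi)$;*
- *(b) $c=O(\varphi)$;*
- *(c) $n=1$ and the plant is minimum phase.*

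*Then, for every initial state, every maximal solution is complete and has the following properties.*

1. *$\xi(t_0)=0$ with $t_0<T_c$, and $\|\sigma(t)\|<\varepsilon$ for all $t\ge t_0$.*
2. *There are finitely many RPs, and $\xi\equiv0$ after the last one. Their durations add up to less than $T_c$, and their displacements of $z$ add up to less than $\Delta_c$.*
3. *The state, the gain $\Lambda$ and the input are bounded. If the plant is minimum phase, then $x(t)\to0$.*

**Remark 2.** In case (b), the growth of $f$, of $1/\lambda$ and of $q(z,\sigma)-q_0(z)$ is arbitrary. No Lyapunov function or transient estimate for the sliding dynamics is used. The single choice $\varphi(R)=e^R$ covers all polynomial $q_0$ satisfying Assumption 2, whatever their degrees and coefficients.

To state the converse, prior knowledge is described by families of possible bounds. Let $\mathcal G$ be the set of nondecreasing sequences $\gamma(0),\gamma(1),\dots$ of positive integers, with the product topology. A family $\mathcal F\subset\mathcal G$ *has an envelope* if there is one sequence $\bar\gamma$ such that $\gamma=O(\bar\gamma)$ for every $\gamma\in\mathcal F$. Every countable family has an envelope. The family $\mathcal G$, which represents no knowledge, has none.

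For $\mathcal D,\mathcal C\subset\mathcal G$, let $\Sigma(\mathcal D,\mathcal C)$ be the class of minimum-phase plants (2) satisfying Assumption 1 such that, on the integers, $d=O(\gamma)$ for some $\gamma\in\mathcal D$ and $c=O(\gamma')$ for some $\gamma'\in\mathcal C$. The next theorem is proved in Appendix C.

**Theorem 2.** *Fix $n,m,r\ge1$ and nonempty Borel sets $\mathcal D,\mathcal C\subset\mathcal G$. The following statements are equivalent.*

1. *There is a controller for which all maximal solutions of all plants in $\Sigma(\mathcal D,\mathcal C)$ are complete and satisfy $x(t)\to0$.*
2. *There is a controller for which all these solutions are complete and have bounded state.*
3. *Either $n=1$, or $\mathcal D$ has an envelope, or $\mathcal C$ has an envelope.*

*If statement 3 fails, every controller violates statement 2 on a time-invariant $C^\infty$ plant of the class with $H=I$. For this plant, $\|q\|$, $\|\partial q/\partial\sigma\|$ and $\lambda_{\max}(\operatorname{sym}\partial q/\partial z)$ are bounded above by a constant that depends only on $n$.*

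Taking $\mathcal D=\mathcal C=\mathcal G$ answers the question of the introduction.

**Corollary 1.** *A single controller globally regulates all smooth minimum-phase plants (2) satisfying Assumption 1 if and only if $n=1$.*

**Remark 3.** By the last part of Theorem 2, known bounds on the speed, the coupling and the expansion rate of the internal dynamics cannot replace a bound on its contraction. Fast contraction can squeeze the incoming sliding motions into a thin layer. A brief loss of sliding then lifts the real motion out of that layer, and the convergence of those motions no longer constrains it. The factor $e^{-\tau^2}$ in (7) eventually makes the displacements too small for this to happen.

### 2.2 Motivating example revisited

Apply (5)–(8) to (1) with $\varphi\equiv1$. For every $\theta$, the first RP ends at a time $t_0\le T_c/2$ with $\sigma(t_0)=0$ and $|z(t_0)-1|\le\Delta_c/2$. Since $f=0$, sliding is never lost, and $z(t)=z(t_0)e^{-(t-t_0)}$ afterwards.

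Here $c\equiv1$. The same controller therefore regulates the plant if $\theta\sigma z^2$ is replaced by any $C^1$ term vanishing at $\sigma=0$, with any $H$ and $f$ allowed by Assumption 1.

## 3 Case of study: a barrier function with adaptive width

The strategy above uses an ideal relay and detects the loss of sliding exactly. Both can be avoided if practical regulation is enough and the growth bound also covers the coupling.

### 3.1 Continuous controller

Use (5) with $\beta=0$, so that $u=-B(e_r)$, and with

$$\begin{gathered}
\dot\tau=\varphi(\|z\|+1)\,[\|z\|-\varepsilon]_+,\qquad\tau(0)=0,\qquad\kappa=1+\tau,\\
\rho=\mu(t)\,e^{-\tau^2},\qquad \mu(t)=\varepsilon+2^{r+1}\|\xi(0)\|\,[1-t/T_c]_+ .
\end{gathered}\tag{9}$$

The barrier narrows whenever the internal state is outside its target ball. Appendix D proves the following result.

**Theorem 3.** *Let the plant be minimum phase and satisfy Assumption 1. Suppose that for every $a>0$ there is an unknown $\theta$ such that $\|Dq(z,\sigma)\|\le\theta\varphi(\|z\|)$ for all $z$ and all $\|\sigma\|\le a$. Then every maximal solution of (2), (5), (9) is complete, the signals $x,u,\tau$ are bounded, $\inf_t\rho(t)>0$, and*

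$$\|\sigma(t)\|<\varepsilon\quad\text{for all }t\ge T_c,\qquad \limsup_{t\to\infty}\|z(t)\|\le\varepsilon .$$

### 3.2 Polynomial internal dynamics

Every polynomial $q$ satisfies the growth hypothesis with $\varphi(R)=e^R$. For $r=1$ the controller is then

$$u=-\frac{\rho\,\sigma}{\rho^2-\|\sigma\|^2},\qquad \rho=\mu(t)e^{-\tau^2},\qquad \dot\tau=e^{\|z\|+1}[\|z\|-\varepsilon]_+ .$$

This one law works for every minimum-phase plant with polynomial $q$ and with $H,f$ as in Assumption 1. In particular, it handles (1) for all $\theta$ and all initial states, although the internal dynamics of (1) is not bounded-input bounded-state stable.

## 4 Conclusion

For the plants (2) under Assumption 1, the results can be summarized as follows.

- The duration of an RP and the displacement of the internal state can both be predefined without any growth information.
- Bounded sliding motions suffice for global ASMC once the growth of either the gain demand or the contraction rate is known up to a constant.
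- For $n\ge2$ and Borel families of bounds, one of these two pieces of knowledge is necessary, even for minimum-phase plants.

All results assume exact measurements. The input bound and the starting time of the last RP depend on the plant and on the solution. Noise, sampling and saturation are not treated.

## Appendix A. Proof of Lemma 1

In Appendices A, B and D, the letter $C$ denotes constants that may depend on the solution. Differential relations hold almost everywhere.

**Lemma 2.** *Let Assumption 1 hold, and consider a solution of (2), (5) on $[s,t_*)$, $t_*\le\infty$, with $\rho,\kappa$ locally Lipschitz. Suppose that $z$ and $\rho_1,\dots,\rho_{r+1}$ are bounded, and that $|\dot\rho_i|\le C\kappa\rho_i$ for $i\le r$. Then $\sup_t\|e_i\|<1$ and $\|\sigma^{(i-1)}\|\le C\rho_i$ for $1\le i\le r$.*

*Proof.* Put

$$w_i=\frac{\sigma^{(i-1)}}{\rho_i}=e_i-B(e_{i-1}),\qquad g_i=\frac1\kappa\Big(DB(e_{i-1})\dot e_{i-1}-\frac{\dot\rho_i}{\rho_i}w_i\Big).$$

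Differentiating (5) gives

$$\dot e_i=\kappa\big(e_{i+1}-B(e_i)+g_i\big)\quad(i<r),\qquad \rho_r\dot e_r=Hu+f+\rho_{r+1}g_r.\tag{A.1}$$

Suppose that $\sup\|e_{i-1}\|<1$ and $\|\dot e_{i-1}\|\le C\kappa$. This holds for $i=1$. Then $w_i$ and $g_i$ are bounded. If $i<r$, the bound $\|e_{i+1}\|<1$ yields

$$e_i^T\dot e_i\le\kappa\|e_i\|\big(C-\|B(e_i)\|\big).$$

The right side is negative when $\|e_i\|$ exceeds a fixed number smaller than one. Hence $\sup\|e_i\|<1$, and (A.1) gives $\|\dot e_i\|\le C\kappa$.

By induction, $w_1,\dots,w_r$ and $g_r$ are bounded. Thus $\|\sigma^{(i-1)}\|\le C\rho_i$, and $x$ stays in a compact set. Assumption 1 and (A.1) now give

$$\rho_r\,e_r^T\dot e_r\le\|e_r\|\big(C-\|B(e_r)\|/M\big),$$

so $\sup\|e_r\|<1$ as well. ∎

*Proof of Lemma 1.* At $t=s$, all $\rho_i$ equal $\bar\rho$, so $\|w_i\|\le2^{-r-1}$. Since $\|B(e)\|\le2\|e\|$ for $\|e\|\le1/2$, induction gives

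$$\|e_i(s)\|\le(2^i-1)2^{-r-1}<1/2.\tag{A.2}$$

The initial point therefore lies in the relatively open set where $t\ge s$, $\ell<1$ and all $\|e_i\|<1$. On this set the closed loop is a locally bounded differential inclusion with compact convex values, measurable in $t$ and upper semicontinuous in $x$. Local solutions exist from each point of the set [7].

Take a maximal solution, defined on $[s,\bar t)$. From $\ell<1$ and $\|e_1\|<1$ it follows that $\bar t\le s+T$, $\|z-z(s)\|\le\Delta$ and $\|\sigma\|<\bar\rho$. Hence $\dot z=q(z,\sigma)$ is bounded, and so is $\dot\ell$.

As $\rho_i=\bar\rho(1-\ell)^{r+1-i}$, Lemma 2 applies. Consequently $x$, $\Lambda$ and $\dot x$ are bounded, and $x$ and $\ell$ have limits at $\bar t$. If the limit of $\ell$ were below one, the limit point would lie in the open set and the solution could be continued. So $\ell\to1$. Then $\rho_i\to0$ for $i\le r$, and $\xi\to0$. ∎

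## Appendix B. Proof of Theorem 1

The main step compares a perturbed motion with an ideal one *backward* in time. This is why the contraction rate is the relevant quantity.

**Lemma 3.** *Let $c\le\theta\varphi$ with $\theta>0$. On an interval $I$, let $y$ and $\zeta\ge0$ be locally absolutely continuous, with*

$$\dot y=\chi\,q_0(y)+p,\qquad \dot\zeta\ge\chi\,\varphi(\|y\|+1),$$

*where $\chi:I\to\{0,1\}$ is measurable.*

- *(i) If $[t',t'']\subset I$ and $\int_{t'}^{t''}e^{\theta\zeta}\|p\|\,dt<1$, then the solution of $\dot v=\chi q_0(v)$, $v(t'')=y(t'')$, exists on $[t',t'']$ and satisfies $\|y-v\|<1$ there.*
- *(ii) If $I=[0,t_*)$, $\int_Ie^{\theta\zeta}\|p\|\,dt<\infty$ and Assumption 2 holds, then $y$ is bounded.*

*Proof.* (i) While $\|y-v\|\le1$, inequality (4) with $R=\|y\|+1$ gives

$$\frac{d}{dt}\big(e^{\theta\zeta}\|y-v\|\big)\ge-e^{\theta\zeta}\|p\|.$$

Integrating from $t$ to $t''$ gives

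$$\|y(t)-v(t)\|\le\int_t^{t''}e^{\theta\zeta}\|p\|\,ds<1.$$

The distance therefore never reaches one, and $v$ continues backward to $t'$.

(ii) Choose $t'$ with $\int_{t'}^{t_*}e^{\theta\zeta}\|p\|\,dt<1$. Take $t''_j\uparrow t_*$, and let $v_j$ be the solutions given by (i). The points $v_j(t')$ lie within distance one of $y(t')$, so a subsequence converges.

Let $v$ solve $\dot v=\chi q_0(v)$ forward from the limit. It is a sliding motion evaluated at time $\int_{t'}^t\chi\,ds$, so it is bounded by Assumption 2. Continuous dependence gives $\|y(t)-v(t)\|\le1$ for each $t\in[t',t_*)$. ∎

*Proof of Theorem 1.*

**Step 1: the strategy is a controller.** Let $\mathcal K$ consist of the records that follow (5)–(8) with finitely many phases. The phases are determined by the record, and (K1) holds.

If a record ends inside an RP, then (K2) follows from local boundedness of (5), (6). Otherwise it ends with $\xi=0$. If the next RP starts during a sufficiently short extension, its budgets are bounded below by (7). For small $h$, such an extension has $\ell\le1/2$ and all $\|e_i\|\le1/2$. Hence $u$ is uniformly bounded on it, which is (K2).

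**Step 2: sliding is lost only if the gain is too small.** The claim is that if RP $k\ge1$ takes place, then

$$k\,\varphi(R_k)\le d(R_k),\qquad R_k:=\|z(s_k)\|+1.\tag{B.1}$$

Suppose otherwise. Since $\xi(s_k)=0$, there are $\eta>0$ and a short interval after $s_k$ on which $\|z\|\le R_k$, $\|\xi\|\le1$ and $\beta\ge d(R_k)+\eta$.

All $e_i$ tend to zero as $t\downarrow s_k$. By induction in (A.1), so do all $g_i$, and all $\dot e_i$ with $i<r$. On a possibly shorter interval, therefore,

$$\rho_r\,e_r^T\dot e_r\le\|e_r\|\big(-\lambda\beta+\|f\|+\rho_{r+1}\|g_r\|\big)\le\|e_r\|\big(-\eta/M+\varepsilon\|g_r\|\big)\le0 .$$

So $e_r\equiv0$ there. For $r=1$ this means $\xi\equiv0$. For $r>1$ it gives

$$\|\sigma^{(r-1)}\|=\rho_r\|B(e_{r-1})\|\le C\|(\sigma,\dots,\sigma^{(r-2)})\|,$$

and Gronwall's inequality again gives $\xi\equiv0$. This contradicts the definition (8) of $s_k$.

**Step 3: there are finitely many RPs.** Suppose a solution has infinitely many, and let $t_*=\lim s_k\le\infty$. In case (a), (B.1) bounds $k$, a contradiction. In the other cases, (B.1) and $\varphi\ge1$ force $R_k\to\infty$. It is thus enough to show that $z(s_k)$ is bounded.

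In case (c), $zq_0(z)\le0$, so $|z|$ does not increase during sliding. Hence $|z|\le|z(0)|+\sum_k\Delta_k\le|z(0)|+\Delta_c$.

In case (b), let $c\le\theta\varphi$ and let $\chi$ be the indicator of the sliding phases. Let $y$ equal $z$ on these phases and interpolate linearly between $z(s_k)$ and $z(t_k)$ on RP $k$. Then $\dot y=\chi q_0(y)+p$, where $p$ vanishes during sliding and $\int_{s_k}^{t_k}\|p\|\,dt\le\Delta_k$.

Put $\zeta(t)=\int_0^t\chi\,\varphi(\|y\|+1)\,ds$. On RP $k$ this function is constant and at most $\tau(s_k)$. By (7),

$$\int_0^{t_*}e^{\theta\zeta}\|p\|\,dt\le\sum_k2^{-k-1}\Delta_c\,e^{\theta\tau(s_k)-\tau(s_k)^2}\le\Delta_c\,e^{\theta^2/4}.$$

By Lemma 3(ii), $z(s_k)=y(s_k)$ is bounded.

**Step 4: maximal solutions are complete.** A solution on a bounded interval has a last phase, by Step 3. If it is an RP, Lemma 1 continues the solution to the end of that RP.

It remains to continue a solution in a sliding phase. Follow the ideal sliding motion, which exists for all future times by Assumption 2. Apply $u=-H^{-1}f$ up to the supremum $s$ of the times until which $\|H^{-1}f\|\le\beta$ holds a.e. along this motion. If $s<\infty$, start the next RP at $s$.

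The solution of that RP cannot have $\xi\equiv0$ on any interval $[s,s+h]$. Otherwise $\|H^{-1}f\|=\|u\|\le\beta$ there, contrary to the choice of $s$. So the continuation respects (8).

**Step 5: the bounds.** For $k\ge1$ one has $\bar\rho=\varepsilon$. Items 1 and 2 now follow from Lemma 1, (7) and Step 3. The state and the gain are bounded on each of the finitely many phases, by Lemma 1 and Assumption 2. In the last phase $\dot z=q_0(z)$, which gives item 3. ∎

## Appendix C. Proof of Theorem 2

Statement 1 implies statement 2. Statement 3 implies statement 1 by Theorem 1: given an envelope $\bar\gamma$, choose $\varphi(R)\ge\bar\gamma(\lceil R\rceil)$, and for $n=1$ choose any $\varphi$.

Suppose now that $n\ge2$ and that neither family has an envelope. Fix a controller $\mathcal K$. It may be assumed that all maximal solutions of the auxiliary plants in Step 1 are complete, since otherwise statement 2 already fails on one of them. A plant in $\Sigma(\mathcal D,\mathcal C)$ with an unbounded solution will be constructed.

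The following theorem of Kechris [11] is used.

> A Borel subset of $\mathbb N^{\mathbb N}$ is either contained in a countable union of compact sets, or contains all infinite branches of a superperfect tree.

A *superperfect tree* is a nonempty set of finite sequences, closed under initial segments, in which every node has an extension with infinitely many immediate successors.

In the first alternative, the compact sets are bounded pointwise by sequences $\gamma_j$, and $R\mapsto\max_{j\le R}\gamma_j(R)$ is an envelope. Hence each of $\mathcal D$ and $\mathcal C$ contains the branches of a superperfect tree. For Corollary 1 this theorem is not needed, since the initial segments of $\mathcal G$ form such a tree.

**Step 1: a family of minimum-phase plants.** Let $S:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$, $S>0$ on $(0,\infty)$ and $S=1$ on $[1,\infty)$. For $I=[a,a']$, put $\psi_I(y)=S(y-a)S(a'-y)$. This function is positive exactly in the interior of $I$, and $\int\psi_I\ge a'-a-2$.

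Take $H=I$ and $f=\sum_kF_k(z_1)\,v$, where $v\in\mathbb R^m$ is a fixed unit vector. The internal dynamics is

$$\begin{aligned}
\dot z_1&=1-S(2-2z_2)(1+\tanh z_1),\\
\dot z_2&=-S(2-2z_2)\tanh z_2+\sum_{k\ge0}(-P_k+Q_k-W_k),\\
\dot z_i&=-\tanh z_i\qquad(i\ge3),
\end{aligned}\tag{C.1}$$

where

$$P_k=\psi_{I_k}(z_1)\,S\Big(\frac{z_2-b_k}{\eta_k}\Big),\qquad Q_k=\psi_{J_k}(z_1)\,\frac{\|\sigma\|^2}{1+\|\sigma\|^2},\qquad W_k=\psi_{L_k}(z_1)\,S(z_2)\,S(b_{k+1}-z_2).$$

The parameters satisfy $\eta_k>0$, $b_0=2$, $b_{k+1}=b_k+2\eta_k$, and

$$I_k=[A_k,A_k+3],\qquad J_k=[A_k+3,A_k+4],\qquad L_k=\Big[A_k+4,\ A_k+6+\frac{b_{k+1}}{S(\eta_k)}\Big],$$

with $A_0\ge1$ and $A_{k+1}\ge\max L_k$. Each $F_k$ is smooth and supported in $J_k$. The sums are locally finite, so the plant is smooth, and $q$ is bounded.

*Every such plant is minimum phase.* Set $\sigma=0$, so that all $Q_k$ vanish. Near the origin $\dot z_i=-\tanh z_i$ for all $i$, so the origin is stable.

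For $z_2\le0$ one has $\dot z_2=-\tanh z_2$. For $0<z_2<1$ one has $\dot z_2\le-S(2-2z_2)\tanh z_2<0$. Thus, once $z_2<1$, it tends to zero. Eventually $\dot z_1=-\tanh z_1$, and $z\to0$.

Suppose instead that $z_2\ge1$ forever. Then $\dot z_1=1$, and $z_2$ is nonincreasing and converges. If $z_2\ge b_k+\eta_k$ throughout the crossing of $I_k$, then $P_k$ lowers $z_2$ by at least one. This is impossible for large $k$.

So, for some $k$, the motion enters $L_k$ with $z_2<b_k+\eta_k$. In $L_k$ it satisfies $\dot z_2\le-\psi_{L_k}S(\eta_k)$, and $z_2$ drops by at least $b_{k+1}$. This contradicts $z_2\ge1$ and proves the claim.

An *auxiliary plant* keeps only finitely many of the terms $P_k,Q_k,W_k,F_k$, and adds $-S(z_1-A)S(z_2)$ to $\dot z_2$ for some $A\ge1$. It is also minimum phase. The argument for $z_2<1$ is unchanged, and $z_2\ge1$ forever would eventually give $\dot z_2\le-1$. Its functions $d$ and $c$ are bounded, so it belongs to $\Sigma(\mathcal D,\mathcal C)$.

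**Step 2: construction of the solution.** Start from $z(0)=(0,2,0,\dots,0)$ and $\xi(0)=0$. Before stage $k$, the following objects have been fixed:

- all terms with index below $k$;
- one node in each of the two trees, initially the roots;
- a record in $\mathcal K$ on $[0,T]$ that solves the plant with these terms and satisfies $z_1(t)=t$ and $z_2(T)=b_k$.

Here $T=0$ for $k=0$, and $T=A_{k-1}+4$ otherwise. Stage $k$ has four parts.

*Choice of position.* Extend each tree node to a node with infinitely many immediate successors. Choose $A_k$ to satisfy the constraints of Step 1 and to exceed the lengths of both nodes.

Consider the auxiliary plant with the terms fixed so far and with $A=A_k+4$. The record solves this plant, so it extends to a solution on $[0,T']$, where $T'=A_k+3$. On $[T,T']$, the curve $(t,b_k,0,\dots,0)$ solves the $z$-equation for every $\sigma(\cdot)$, because $W_{k-1}$, if present, vanishes at $z_2=b_k$. By uniqueness, $z$ equals this curve.

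*Forced loss of sliding.* Let $h\le1$ and $K$ be given by (K2) for the record on $[0,T']$. Choose a smooth $F_k$ supported in $(T',T'+h/2)$ with $\max|F_k|>K$. Add $F_k$ and $Q_k$ to the auxiliary plant. Both vanish along the record, which therefore extends to a solution of the new plant on $[0,A_k+4]$. On $J_k$ this solution satisfies $\dot z_1=1$ and $\dot z_2=Q_k\ge0$.

Suppose that $\sigma\equiv0$ on $[T',T'+h/2]$. Then $\|\dot x\|=1$ on this interval, so (K2) gives $\|u\|\le K$ a.e. But $u=-f$ there, and $\|f\|>K$ on a subinterval. Hence $\sigma\not\equiv0$, and

$$\eta_k:=\frac12\int_{J_k}Q_k\,dt>0,\qquad z_2(A_k+4)=b_k+2\eta_k=b_{k+1}.$$

*Insertion of the contraction.* Now define $P_k$ and $W_k$ with this $\eta_k$. The term $P_k$ vanishes along the record, since $z_2=b_k$ while $z_1\in I_k$. So does $W_k$, since $z_1\le A_k+4$. The record remains a solution after these terms are added.

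*Choice of bounds.* Put $M_k=\max\{\max|F_k|,1/\eta_k\}$. In each tree, pass to an immediate successor whose new entry is at least $M_k$. Finally discard the auxiliary term, which vanishes along the record. This completes stage $k$.

Terms added at later stages vanish along earlier records. The union of the records is therefore a complete solution of (C.1) with $z_1(t)=t$. It is unbounded.

**Step 3: the plant belongs to the class.** The chosen nodes determine branches $\gamma\in\mathcal D$ and $\gamma'\in\mathcal C$. These sequences are nondecreasing, so $\gamma(R),\gamma'(R)\ge M_k$ for all integers $R\ge A_k$. Only terms with $A_k\le R$ act in the ball $\|z\|\le R$, and terms with different indices act in disjoint regions. Hence $d(R)\le\gamma(R)$.

Every contribution to $Dq$ is bounded by a fixed constant, except the diagonal entry

$$-\frac{\partial P_k}{\partial z_2}=-\frac{\psi_{I_k}(z_1)}{\eta_k}\,S'\Big(\frac{z_2-b_k}{\eta_k}\Big)\in\big[-M_k\max S',\ 0\big].$$

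Thus $c=O(\gamma')$, and the plant belongs to $\Sigma(\mathcal D,\mathcal C)$. So statement 2 fails.

Since the exceptional entry is diagonal and nonpositive, the uniform bounds in the last part of the theorem hold. They hold for the auxiliary plants for the same reason. ∎

## Appendix D. Proof of Theorem 3

Estimate (A.2) holds at $t=0$, so solutions exist. Take a maximal one, defined on $[0,t_*)$. On this interval $\|\sigma\|<\rho\le\mu(0)e^{-\tau^2}$.

Let $\theta>0$ correspond to $a=\mu(0)$. Then $c\le\theta\varphi$, and $p:=q(z,\sigma)-q_0(z)$ satisfies

$$\|p\|\le\theta\mu(0)\,\varphi(\|z\|)\,e^{-\tau^2}.$$

**The internal state is bounded.** On the set $E=\{t:\|z(t)\|\ge\varepsilon+1\}$ one has $\dot\tau\ge\varphi(\|z\|+1)$. Therefore

$$\int_Ee^{\theta\tau}\|p\|\,dt\le\theta\mu(0)\int_0^\infty e^{\theta s-s^2}\,ds<\infty .$$

Choose $\hat t<t_*$ such that the integral over $E\cap[\hat t,t_*)$ is less than one. Let $t''>\hat t$ satisfy $\|z(t'')\|>\varepsilon+1$. Let $t'$ be the last time in $[\hat t,t'']$ with $\|z\|\le\varepsilon+1$, or $t'=\hat t$ if there is no such time.

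Then $[t',t'']\subset E$. Lemma 3(i), with $\chi=1$ and $\zeta=\tau$, shows that $z(t'')$ lies on a sliding motion that starts in the fixed ball of radius $1+\max\{\varepsilon+1,\|z(\hat t)\|\}$. By global asymptotic stability, these motions are uniformly bounded. Hence $z$ is bounded.

**The solution is complete.** Now $\dot\tau$ is bounded. The functions $\rho_i=\mu\,(1+\tau)^{i-1}e^{-\tau^2}$ are bounded and satisfy

$$\frac{|\dot\rho_i|}{\rho_i}\le\frac{|\dot\mu|}{\varepsilon}+(r+2\tau)\dot\tau\le C\kappa .$$

By Lemma 2, $\xi$ and $u$ are bounded and $\sup\|e_i\|<1$. If $t_*$ were finite, the solution would stay in a compact subset of the domain of the controller and could be continued. So $t_*=\infty$. For $t\ge T_c$ one has $\|\sigma\|<\rho\le\varepsilon$.

**The adaptive state is bounded.** Suppose that $\tau\to\infty$. Then $\sigma\to0$. By [18], a bounded solution of $\dot z=q(z,\sigma(t))$ tends to zero if $\sigma(t)\to0$ and the origin is globally asymptotically stable for $q_0$. Thus $z\to0$, and $\dot\tau=0$ eventually, a contradiction.

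So $\tau$ is bounded and $\inf\rho>0$. Finally, $[\|z\|-\varepsilon]_+\le\dot\tau$ is integrable and Lipschitz in $t$. It tends to zero by Barbalat's lemma. ∎
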